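# A CUBE-ROOT THRESHOLD FOR THE ASYMPTOTIC INDEPENDENCE OF BLOCKS OF FRACTIONALLY INTEGRATED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honda's central limit theorem for kernel density estimators rests on a total variation estimate for two distant pairs of coordinates of a long-range dependent linear process. The only smoothness it asks of the innovations is polynomial decay of their characteristic function. We study how many coordinates such an estimate can carry. Consider fractionally integrated noise with covariances of order $t^{-\theta}$, $0<\theta<1$, and i.i.d. finite-variance innovations with this decay. We prove that two blocks of length $k$ at lag $t$ are within $C(k^3/t)^\theta$ of independence in total variation. For an explicit bounded innovation law with this decay, the distance tends to 1 whenever $t=o(k^3)$. Thus $k=o(t^{1/3})$ is the exact range valid for all such laws. If the coefficients are merely regularly varying, blocks of length $(\log t)^2$ can already be too long.

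*Key words and phrases*: Long-range dependence, linear process, total variation, singular innovations, block length, subsampling.

## 1. Introduction

Limit theorems for non-smooth statistics of long-range dependent linear processes often start by comparing two distant groups of observations with independent ones. Giraitis *et al.* (1996) expanded the joint density of two single observations. Honda (2000) needed two coordinates on each side to prove the asymptotic normality of kernel density estimators. His Lemmas 3.1–3.2, and the argument leading to his (2.26), bound the total variation distance from independence by a multiple of the covariance, given moments of high order. Neither paper requires the innovations to have a density. Wu and Mielniczuk (2002) treated more general bandwidths, but assumed a smooth innovation density.

Groups of growing size have been studied in connection with subsampling. For Gaussian fractionally integrated noise, Bai and Taqqu (2017) bounded the maximal correlation between two blocks of length $k$ at lag $t>k$ by $C\{k/(t-k)\}^\theta$. In that case every $k=o(t)$ is allowed. For non-Gaussian linear processes, Nordman and Lahiri (2005) and Zhang *et al.* (2013) dealt with sample means. Betken and Wendler (2018) raised the case of general statistics as an open problem.

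In this paper we find how far Honda's estimate extends under his smoothness condition. For fractionally integrated noise the limit is $k=o(t^{1/3})$, whatever the memory parameter. The obstruction is that, for suitable singular innovations, $k$ observations reveal an analytic function of the past with error $e^{-ck}$. Analytic continuation then gives information about lags up to order $k^3$. We also prove that no admissible innovation law gives a longer range. The idea that singular innovations can be read off from the observations is familiar from non-mixing autoregressions; see Andrews (1984).

Let $\{\epsilon_i\}$ be i.i.d. with mean 0, variance 1, characteristic function $\phi$ and support $\mathcal E$. No higher moments are assumed. Honda's model is

$$X_i=\sum_{j=0}^\infty a_j\epsilon_{i-j},\qquad a_0=1,\quad a_j=j^{-(1+\theta)/2}L(j),\quad 0<\theta<1, \tag{1.1}$$

with $L$ slowly varying, and his smoothness condition is

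$$|\phi(s)|\le C(1+|s|)^{-\delta}\quad\text{for some }\delta>0. \tag{1.2}$$

Fractionally integrated noise, or FARIMA$(0,d,0)$, is the case

$$a_j=\prod_{l=1}^j\frac{l-1+d}{l}\sim\frac{j^{d-1}}{\Gamma(d)},\qquad d=\frac{1-\theta}2. \tag{1.3}$$

Put $B_t=(X_t,\ldots,X_{t+k-1})'$, let $\tilde B$ be an independent copy of $B_0$, and define

$$\beta_k(t)=\sup_{\mathcal B}\,|P\{(B_0,B_t)\in\mathcal B\}-P\{(B_0,\tilde B)\in\mathcal B\}|, \tag{1.4}$$

where $\mathcal B$ runs over the Borel sets. Our lower bounds use the gap condition

$$\inf_{y\ne0}P\{\epsilon_0+sy\notin\mathcal E\text{ for all }s\in[1,\Lambda]\}>0\quad\text{for every }\Lambda>1. \tag{1.5}$$

Positive constants $c,C,C_i$ may depend on $\theta$ and on the innovation law, but never on $k$, $t$ or $n$.

Section 2 states and proves the results. It uses three analytic lemmas, which are proved in Section 3.

## 2. Dependence between two blocks

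The first theorem extends Honda's estimate to blocks of any length. The second shows that the range it gives cannot be enlarged.

**THEOREM 2.1.** *Under* (1.2) *and* (1.3),

$$\beta_k(t)\le C(k^3/t)^\theta\qquad\text{for all }k,t\ge1.$$

**THEOREM 2.2.** *Under* (1.3) *and* (1.5), $\beta_k(t)\to1$ *whenever* $t/k^3\to0$.

*Remark 2.1.* Let $\xi$ have the middle-thirds Cantor distribution and put $\epsilon_0=(e^\xi-Ee^\xi)/(\operatorname{Var}e^\xi)^{1/2}$. This law satisfies both (1.2) and (1.5).

Indeed, the image of the Cantor distribution under a $C^2$ map with positive second derivative satisfies (1.2). See Kaufman (1984) and Theorem 3.1 of Mosquera and Shmerkin (2018).

Condition (1.5) is preserved by increasing bi-Lipschitz maps, so we check it for $\xi$. By symmetry take $y>0$. Let $l\ge0$ be the largest integer with $3^{-l}>\Lambda y$, or $l=0$ if there is none, and fix $p$ with $3^p>3\Lambda$. With probability $2^{-p}$, the ternary digits of $\xi$ in places $l+1,\ldots,l+p$ all equal 2. Then $\xi$ is at distance less than $y$ from the right end of its interval of level $l$, and $\xi+[y,\Lambda y]$ lies in the gap that follows.

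For this law, Theorem 2.2 implies that $\beta_k(\lceil ck^3\rceil)\ge1/2$ for some $c$ and all large $k$. Hence the best constant in a bound of Honda's form has exact order

$$\sup_t t^\theta\beta_k(t)\asymp k^{3\theta}.$$

The next theorem shows that (1.3) cannot be replaced by (1.1), even at the cost of a larger power of $k$. We do not claim that its block length is the smallest possible.

**THEOREM 2.3.** *For every* $\theta\in(0,1)$ *there are positive coefficients of the form* (1.1), *with* $L(j)$ *tending to a positive limit, and lags* $t_s\to\infty$, *such that under* (1.5)

$$\beta_{k_s}(t_s)\to1,\qquad k_s=\lfloor(\log t_s)^2\rfloor .$$

The cube root also governs averages of block statistics and the information that a block holds about the preceding sample mean. Define

$$V_n=\sup_{|T|\le1}\operatorname{Var}\Big\{\frac1n\sum_{i=1}^nT(B_i)\Big\},\qquad S_n=n^{\theta/2-1}\sum_{i=1}^nX_{-i},$$

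where $T$ runs over Borel functions on $R^k$.

**COROLLARY 2.1.** *Assume* (1.3) *and let* $k=k_n\le n$.

(i) *If* (1.2) *holds and* $k^3/n\to0$, *then* $V_n\to0$ *and* $E|E(S_n\mid B_0)|\to0$.

(ii) *If* (1.5) *holds and* $k^3/n\to\infty$ *as* $n\to\infty$, *then* $V_n\to1$ *and* $E|S_n-E(S_n\mid B_0)|\to0$.

*Remark 2.2.* Assume (1.2) and (1.3), and let $k\to\infty$ with $k=o(n^{1/3})$. By (i), the subsampling distribution function of any statistic with a limit law is consistent at the continuity points of that law. This answers the question of Betken and Wendler (2018) for these processes and block lengths.

Under very strong dependence, the stochastic error of a kernel estimator of the marginal density $f$ is typically $-f'(x)\bar X+o_p(n^{-\theta/2})$; see Ho and Hsing (1996). Whenever this expansion holds in the setting of (ii), its leading term can be recovered from the next $k$ observations alone.

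We now set up the notation for the upper bound, assuming (1.3). Put $a_j=0$ for $j<0$ and $v_j=(a_j,\ldots,a_{j+k-1})'$, so that $B_t=\sum_{j>-k}v_j\epsilon_{t-j}$. For $u=(u_0,\ldots,u_{k-1})'$ and $j\ge0$,

$$u'v_j=a_jR_u(j),\qquad R_u(z)=\sum_{i=0}^{k-1}u_i\prod_{l=1}^i\frac{z+l-1+d}{z+l}. \tag{2.1}$$

Thus $R_u$ is a polynomial of degree less than $k$ divided by $W(z)=\prod_{l=1}^{k-1}(z+l)$. The $i$th product in (2.1) is the first with a pole at $-i$, so $u\mapsto R_u$ is injective. Expansion at infinity defines vectors $e_r\in R^k$ with

$$R_u(z)=\sum_{r\ge0}(u'e_r)z^{-r}\quad(|z|\ge k),\qquad v_j=a_j\sum_{r\ge0}j^{-r}e_r\quad(j\ge k). \tag{2.2}$$

A *test function* is a smooth function $g$ with $|g|\le1$ and bounded derivatives of all orders. For a finite set $I$ of indices put

$$U_I=\sum_{j\in I}v_j\epsilon_{-j},\qquad N_I(w)=\sup_g|E\,\partial_wg(U_I)|,$$

where $\partial_w$ is the derivative along $w$. Then $N_I$ is a seminorm, possibly infinite. Translates of test functions are test functions, so applying the definition twice gives

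$$|E\,\partial_w\partial_{w'}g(U_I+U_{I'}+x)|\le N_I(w)N_{I'}(w')\qquad\text{for disjoint }I,I'. \tag{2.3}$$

**PROOF OF THEOREM 2.1.** Since $\beta_k(t)$ is nondecreasing in $k$, we may take $k$ large. Lemma 2.1 below provides $\tau=C_0k^3$ such that

$$N_I(e_r)\le C\tau^{r+\theta/2},\qquad r\ge0, \tag{2.4}$$

when $I$ consists of the even integers, or of the odd integers, in $[0,\tau)$. We may assume $t\ge4\tau$.

Let $g$ be a test function and put $\gamma_j=E\{\epsilon_{-j}g(B_0)\}$. Bessel's inequality gives $\sum\gamma_j^2\le1$. For $j\ge2\tau$, (2.2) and (2.4) show that $s\mapsto E\{g(B_0)\mid\epsilon_{-j}=s\}$ has Lipschitz constant at most $Ca_j\tau^{\theta/2}$. Hence $|\gamma_j|\le Ca_j\tau^{\theta/2}$ for these $j$, and

$$\sum_{j>-k}a_{t+j}|\gamma_j|\le C\tau^{1/2}t^{-(1+\theta)/2}+C\tau^{\theta/2}\sum_{j\ge0}a_ja_{t+j}\le C\tau^{\theta/2}t^{-\theta}.$$

Taking the supremum over $g$, we obtain

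$$E\Big|E\Big(\sum_{j>-k}c_j\epsilon_{-j}\Bigm|B_0\Big)\Big|\le C\tau^{\theta/2}t^{-\theta}\qquad\text{if }|c_j|\le a_{t+j}\text{ for all }j. \tag{2.5}$$

Write $B_t=U+w$, where

$$w=\sum_{j>t-k}v_j\epsilon_{t-j}=\sum_{r\ge0}\xi_re_r,\qquad \xi_r=\sum_{j>t-k}a_jj^{-r}\epsilon_{t-j}.$$

Then $U$ is independent of $(B_0,w)$. Since $t-k\ge t/2$, a direct calculation and (2.5) give

$$(E\xi_r^2)^{1/2}\le C(2/t)^rt^{-\theta/2},\qquad E|E(\xi_r\mid B_0)|\le C(2/t)^r\tau^{\theta/2}t^{-\theta}.$$

For a test function $g$ on $R^{2k}$, put $\bar g(x,y)=Eg(x,U+y)$. The sum $U$ contains all the indices in $[0,\tau)$, so (2.3) and (2.4) bound the first two derivatives of $\bar g$ in $y$. By Taylor's formula,

$$\begin{aligned}|E\bar g(B_0,w)-E\bar g(B_0,0)|&\le C\sum_r\tau^{r+\theta/2}E|E(\xi_r\mid B_0)|+CE\Big(\sum_r\tau^{r+\theta/2}|\xi_r|\Big)^2\\&\le C(\tau/t)^\theta .\end{aligned}$$

The same bound holds when $w$ is replaced by a copy independent of $B_0$. Therefore $|Eg(B_0,B_t)-Eg(B_0,\tilde B)|\le C(\tau/t)^\theta$. Test functions determine the total variation norm, so the theorem follows. □

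The point of the next lemma is that its constant does not grow with the dimension.

**LEMMA 2.1.** *Under* (1.2) *and* (1.3), *there is* $C_0\ge1$ *such that* (2.4) *holds with* $\tau=C_0k^3$ *for all large* $k$.

**PROOF.** For the moment let $\tau\ge k^3$ be arbitrary. For $q\in\{2,6,18\}$, a *$q$-class* is the set of integers in $[0,\tau)$ with a given residue modulo $q$. For a $q$-class $I$ and a constant $A$, define

$$H(u)=\sum_{j\in I}\log\{1+(u'v_j)^2\},\quad \mathcal U_I=\{u:H(u)\le Ak^2\},\quad \|w\|_I=\sup_{u\in\mathcal U_I}|u'w|. \tag{2.6}$$

Put $m=\lceil\log k\rceil$ and $\tau_0=k^3/m^2$. By Lemmas 3.1–3.2 and Cauchy's estimate, there are $A,C,C_1$, independent of $\tau$, such that

$$N_I(w)\le C\|w\|_I,\qquad \|e_r\|_I\le e^{C_1m}\tau_0^r. \tag{2.7}$$

*Truncation.* Put $\tau_1=e^{C_1+10}\tau_0$ and $\tilde v_j=a_j\sum_{r\le m}j^{-r}e_r$. By (2.7),

$$\|v_j-\tilde v_j\|_I\le k^{-10}\quad(j\ge\tau_1),\qquad N_I(e_r)\le C\tau_1^r\quad(r>m). \tag{2.8}$$

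We take $\tau=C_2m^2\tau_1$, with $C_2\ge1$ chosen below. This is a constant multiple of $k^3$. By (2.8), it remains to prove (2.4) for $r\le m$.

*Representation of the directions.* For a real polynomial $Q$ of degree at most $m$, put $\|Q\|^2=\int_0^1Q(y)^2y^{\theta-1}dy$. An orthonormal basis is $(2i+\theta)^{1/2}P_i$, $0\le i\le m$, where $P_i$ is the shifted Jacobi polynomial

$$P_i(y)=P_i^{(\theta-1,0)}(1-2y)=\binom{i+\theta-1}{i}\,{}_2F_1(-i,i+\theta;\theta;y).$$

We have $|P_i|\le1$ on $[0,1]$ (Szegő (1975), Theorem 7.32.1). For complex $|y|\le m^{-2}$, the hypergeometric series is bounded by $\sum_l2^l/\{(\theta)_l\,l!\}$, so $|P_i(y)|\le C(i+1)^{\theta-1}$. The Cauchy–Schwarz inequality gives

$$\max_{0\le y\le1}|Q(y)|\le Cm\|Q\|,\qquad \max_{|y|\le m^{-2}}|Q(y)|\le Cm^\theta\|Q\|. \tag{2.9}$$

By the second bound, we can choose $C_2$ so that $[0,\tau_1/\tau]$ carries at most half of $\|Q\|^2$.

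Let $I_1=I\cap[\tau_1,\tau)$. On $[\tau_1,\tau]$, the function $x^{-1-\theta}Q(\tau_1/x)^2$ has $O(m)$ monotone pieces and is at most $Cm^2\tau_1^{-1-\theta}\|Q\|^2$. Its sum over $I_1$ therefore differs from $q^{-1}$ times its integral by $O(m^3\tau_1^{-1-\theta})\|Q\|^2$. The integral is at least $\tau_1^{-\theta}\|Q\|^2/2$. Thus

$$\sum_{j\in I_1}a_j^2Q(\tau_1/j)^2\ge c\tau_1^{-\theta}\|Q\|^2.$$

By duality, a linear functional of $Q$ with norm $M$ can be written as $\sum_{j\in I_1}c_ja_jQ(\tau_1/j)$ with $\|c\|_2\le CM\tau_1^{\theta/2}$.

Apply this to $a_iQ(\tau_1/i)$, and to $\tau_1^r$ times the coefficient of $y^r$ in $Q$. Their norms are bounded using (2.9) and Cauchy's estimate. Then substitute $Q(y)=\sum_{r\le m}(u'e_r)(y/\tau_1)^r$, for which $a_jQ(\tau_1/j)=u'\tilde v_j$. Since $u$ is arbitrary, we get representations

$$\tilde v_i=\sum_{j\in I_1}c_j\tilde v_j,\qquad\|c\|_2\le Cm^2k^{-3/2}\qquad(i\ge\tau_1), \tag{2.10}$$

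$$e_r=\sum_{j\in I_1}c_j\tilde v_j,\qquad\|c\|_2\le C\tau^{r+\theta/2}\qquad(r\le m). \tag{2.11}$$

In both cases $\|c\|_1\le Ck^{3/2}\|c\|_2$.

*A preliminary bound.* Let $\nu_q$ be the supremum of $N_I(v_i)$ over all $q$-classes $I$ and all $i\ge\tau_1$. Take a nonzero $u\in\mathcal U_I$ and put $S=\sup_{i\ge\tau_1}|u'v_i|$. Since $x/\log(1+x)$ is increasing,

$$\sum_{j\in I_1}(u'v_j)^2\le Ak^2S^2/\log(1+S^2).$$

Together with (2.8) and (2.10), this gives

$$S\le Ck^{-9}+Cm^2k^{-1/2}S\{\log(1+S^2)\}^{-1/2}.$$

So either $S\le Ck^{-9}$ or $\log(1+S^2)\le Cm^4/k$. By (2.7),

$$\nu_{18}\le Cm^2k^{-1/2}. \tag{2.12}$$

*Removal of the loss.* We use an approximate integration by parts, as in Stein's method. Fix a bounded $\psi$ with $E\psi(\epsilon_0)=0$ and $E\{\epsilon_0\psi(\epsilon_0)\}=1$; a multiple of the centered sign function will do.

Let $I$ be a $q$-class with $q\in\{2,6\}$, and let $g$ be a test function. For $j\in I_1$ put $G_j(s)=Eg(U_{I\setminus\{j\}}+sv_j)$. The set $I\setminus\{j\}$ contains two $3q$-classes, so $|G_j''|\le\nu_{3q}^2$ by (2.3). Hence both

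$$E\,\partial_{v_j}g(U_I)=EG_j'(\epsilon_0)\quad\text{and}\quad E\{\psi(\epsilon_{-j})g(U_I)\}=E\{\psi(\epsilon_0)G_j(\epsilon_0)\}$$

equal $G_j'(0)+O(\nu_{3q}^2)$. Multiply by $c_j$ and sum over $I_1$. Since $E|\sum c_j\psi(\epsilon_{-j})|\le C\|c\|_2$, we obtain, using (2.7) and (2.8),

$$N_I\Big(\sum_{j\in I_1}c_j\tilde v_j\Big)\le C\|c\|_2\,(1+k^{3/2}\nu_{3q}^2). \tag{2.13}$$

With $q=6$, (2.13), (2.8), (2.10) and (2.12) give $\nu_6\le Cm^6/k$. Thus $k^{3/2}\nu_6^2\le1$ for large $k$. With $q=2$, (2.13) and (2.11) now give (2.4). □

For the lower bound under (1.3), define

$$F(z)=\sum_{j\ge1}\frac{ja_j}{z+j}\epsilon_{-j}=\sum_{j\ge1}a_j\epsilon_{-j}-z\sum_{j\ge1}\frac{a_j\epsilon_{-j}}{z+j}.$$

The last series converges absolutely, so $F$ is almost surely analytic off $(-\infty,0]$.

We say that $\lambda^{-1/2}\sum_{j\ge1}\varphi_{\lambda,j}\epsilon_{-j}$ has *profile* $\varphi$ as $\lambda\to\infty$ if $x\mapsto\varphi_{\lambda,\lceil\lambda x\rceil}$ converges to $\varphi$ in $L^2(0,\infty)$. Such a sum is asymptotically $N(0,\int\varphi^2)$ by Lindeberg's theorem. Since translation is continuous in $L^2$, a time shift of size $o(\lambda)$ changes the sum by $o(1)$ in mean square.

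**PROOF OF THEOREM 2.2.** Choose $\lambda$ with $\max(k,t)=o(\lambda)$ and $\lambda=o(k^3)$. Put $Z_0=\lambda^{\theta/2}F(\lambda)$, and let $Z_i$ be its shift by $i$ time units. By dominated convergence, $Z_0$ has profile $x^d/\{\Gamma(d)(1+x)\}$. Define $\Psi$ by $\Psi(B_0)=E(Z_0\mid B_0)$. Lemma 2.2 below and stationarity give

$$\max_{0\le i\le t}E|\Psi(B_i)-Z_0|\to0. \tag{2.14}$$

Thus $\Psi(B_0)-\Psi(B_t)\to0$ in probability, whereas $\Psi(B_0)-\Psi(\tilde B)$ has a nondegenerate normal limit. In (1.4) take $\mathcal B=\{(x,y):|\Psi(x)-\Psi(y)|\le\varepsilon\}$, and let $\varepsilon\downarrow0$ after passing to the limit. □

**LEMMA 2.2.** *Under* (1.3) *and* (1.5), *if* $k\le\lambda=o(k^3)$, *then*

$$\lambda^{\theta/2}E|F(\lambda)-E\{F(\lambda)\mid B_0\}|\to0.$$

**PROOF.** Let $\pi_l$ be the coefficients of $(1-z)^d$. The recursions $(l+1)\pi_{l+1}=(l-d)\pi_l$ and $(l+1)a_{l+1}=(l+d)a_l$ show that $G_l=l\pi_l(s-l+1)a_{s-l+1}$ satisfies $G_l-G_{l+1}=d\,s\,\pi_la_{s-l}$. Summing over $0\le l\le i$ with $s=i+j$ gives the coefficient of $\epsilon_{-j}$ in the identity

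$$\sum_{l=0}^i\pi_lX_{i-l}=\epsilon_i+b_iF(i),\qquad b_i=-\frac{(i+1)\pi_{i+1}}{d}>0. \tag{2.15}$$

Let $\{\epsilon_i^*\}$ be a conditionally independent copy of the whole innovation sequence given $B_0$. Stars denote quantities built from it. Then $B_0^*=B_0$ almost surely, and by (2.15) the function $D=F-F^*$ satisfies

$$\epsilon_i+b_iD(i)=\epsilon_i^*\in\mathcal E,\qquad 0\le i<k.$$

Put $\tilde D(\zeta)=\zeta^\theta D(\zeta^2)$ for $\operatorname{Re}\zeta>0$. Since $|\zeta^2+j|\ge(|\zeta|^2+j)\operatorname{Re}\zeta/|\zeta|$, we have

$$(E|\tilde D(\zeta)|^2)^{1/2}\le C|\zeta|/\operatorname{Re}\zeta,\qquad|\zeta|\ge1. \tag{2.16}$$

The quantity in the lemma is at most $E|\tilde D(\sqrt\lambda)|$. By (2.16), it suffices to prove that $\tilde D(\sqrt\lambda)\to0$ in probability.

Let $K=\lfloor k/40\rfloor$. Cauchy's formula and (2.16) give $E\max_{|z-20K|\le9K}|D(z)|\le CK^{-\theta/2}$. By Lemma 3.3, with probability tending to one,

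$$|D(z)|\le e^{-\eta K}\qquad\text{for }|z-20K|\le K. \tag{2.17}$$

We continue this bound by the classical two-constants argument. Consider the circle $\zeta=\sqrt\lambda+\rho e^{\mathrm i\alpha}$ with $\rho=\sqrt\lambda-\sqrt{20K}\in[\sqrt\lambda/4,\sqrt\lambda)$. On it, $|\zeta|/\operatorname{Re}\zeta\le8/(1+\cos\alpha)$. By (2.16) and Jensen's inequality, the average of $\log^+|\tilde D|$ over the circle has bounded expectation.

When (2.17) holds, $\log|\tilde D|\le-\eta K/2$ on an arc of length $c\sqrt K$ around $\sqrt{20K}$. Subharmonicity then gives

$$\log|\tilde D(\sqrt\lambda)|\le O_p(1)-c(K^3/\lambda)^{1/2},$$

and the right-hand side tends to $-\infty$ in probability. □

**PROOF OF COROLLARY 2.1.** (i) Theorem 2.1 gives

$$V_n\le n^{-1}+Cn^{-1}\sum_{t\le n}\beta_k(t)\le C(k^3/n)^\theta.$$

The coefficient of $\epsilon_{-j}$ in $n^{-\theta/2}S_n$ lies between 0 and $Ca_{n+j}$. So (2.5) with $t=n$ gives $E|E(S_n\mid B_0)|\le C(k^3/n)^{\theta/2}$. Small values of $k$ are covered by enlarging the block.

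(ii) Use (2.14) with $t=n$ and take $T=\operatorname{sgn}\Psi$. Then $n^{-1}\sum_iT(B_i)-\operatorname{sgn}Z_0\to0$ in probability, so $V_n\to1$.

Next, $S_n$ has profile $\{x^d-(x-1)_+^d\}/\Gamma(d+1)$ at scale $n$. For fixed $s\ge1$, the variable $n^{\theta/2}F(sn)$ has profile $x^d/\{\Gamma(d)(s+x)\}$. These last functions span a dense subspace of $L^2(0,\infty)$: if $\varphi$ is orthogonal to all of them, the Stieltjes transform of $x^d\varphi(x)$ vanishes. Hence $S_n$ is approximated in mean square, to any accuracy, by a fixed finite combination of the variables $n^{\theta/2}F(sn)$. Lemma 2.2 applies to each of them. □

**PROOF OF THEOREM 2.3.** Take even integers $t_s$ with $t_1=2$ and $\log t_s\ge t_{s-1}^4$. For a small $\kappa>0$, put

$$\lambda_s=t_s^2,\qquad\rho_s=1-\lambda_s^{-1},\qquad p_s=\kappa2^{-s}\lambda_s^{d-1}.$$

The numbers in (1.3) are the moments of the beta law $\mu_0$ with parameters $d$ and $1-d$. Define instead

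$$a_j=\int x^j\mu(dx),\qquad \mu=\Big(1-\sum_sp_s\Big)\mu_0+\sum_sp_s\delta_{-\rho_s}.$$

We have

$$j^{1-d}\sum_sp_s\rho_s^j\le\kappa\sum_s2^{-s}(j/\lambda_s)^{1-d}e^{-j/\lambda_s}.$$

The right-hand side is at most $\kappa$ and tends to 0 as $j\to\infty$. So for small $\kappa$ the coefficients have the required form.

The Nevanlinna representation of the reciprocal of the Cauchy transform of $\mu$ (Akhiezer (1965), Chapter 3) gives a finite positive measure $\tilde\mu$ on $[-1,1]$ with

$$\sum_{l\ge0}\pi_lz^l:=\Big(\sum_{j\ge0}a_jz^j\Big)^{-1}=1-a_1z-z^2\int\frac{\tilde\mu(dx)}{1-xz}.$$

The left-hand side is positive on $(-1,1)$. Letting $z\to\pm1$, we get $\int(1-|x|)^{-1}\tilde\mu(dx)<\infty$ by Fatou's lemma. Hence $\sum|\pi_l|<\infty$ and $\epsilon_i=\sum_l\pi_lX_{i-l}$.

Let $k=k_s$ and $K=\lfloor k/50\rfloor$, and take a conditional copy as in Lemma 2.2. For $1\le i<k$, write $i=2z+\iota$ with $\iota\in\{0,1\}$. Then for $z>1$,

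$$\epsilon_i^*-\epsilon_i=D_\iota(z):=\sum_{j\ge1}(X_{-j}-X_{-j}^*)\int(x^2)^{z-1}x^{\iota+j}\tilde\mu(dx).$$

Each $D_\iota$ is analytic for $\operatorname{Re}z>1$ and real on the real axis. Moreover,

$$E\sup_{\operatorname{Re}z\ge K}|D_\iota(z)|\le C\int\frac{|x|^{2K-2}}{1-|x|}\tilde\mu(dx)\to0.$$

Apply Lemma 3.3, centered at $z=20K$, to the even and to the odd innovations. With probability tending to one, $|\epsilon_i-\epsilon_i^*|\le e^{-\eta K}$ for $38K\le i\le42K$.

The variable $2^{-4K}\sum_{l=0}^{4K}(-1)^l\binom{4K}{l}X_{38K+l}$ equals its starred version, and its coefficients in terms of the innovations are bounded by 1. So, with probability tending to one,

$$\sum_{j\ge1}\gamma_j(\epsilon_{38K-j}-\epsilon^*_{38K-j})=O(Ke^{-\eta K}),\qquad\gamma_j=\int x^j\Big(\frac{1-x}2\Big)^{4K}\mu(dx). \tag{2.18}$$

In $\ell^2$ norm, the contributions to $\{\gamma_j\}$ of $\mu_0$, of the atoms with index below $s$, and of those with index above $s$ are at most

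$$C2^{-4K},\qquad Ce^{-2K/\lambda_{s-1}},\qquad C\lambda_{s+1}^{-\theta/2},$$

respectively. Like $Ke^{-\eta K}$, these are eventually smaller than any power of $1/\lambda_s$. The remaining atom contributes $(1+o(1))p_s(-\rho_s)^j$, where the factor $1+o(1)$ does not depend on $j$ and $p_s\ge c\lambda_s^{-2}$.

Put $Z_i=\lambda_s^{-1/2}\sum_{j\ge1}(-\rho_s)^j\epsilon_{i+38K-j}$. By (2.18), $Z_0-Z_0^*\to0$ in probability. Since $Z_0$ is bounded in mean square, $E|Z_0-E(Z_0\mid B_0)|\to0$. Also $Z_0$ is asymptotically $N(0,1/2)$, and $E(Z_{t_s}-Z_0)^2\to0$ because $t_s$ is even and $t_s=o(\lambda_s)$. The last step of the proof of Theorem 2.2 now applies. □

## 3. Technical lemmas

In the first two lemmas we assume (1.2) and (1.3). The set $I$ is a $q$-class with $\tau\ge k^3$, the notation is that of (2.6), and $k$ is large. No constant depends on $\tau$.

**LEMMA 3.1.** *If* $A$ *is a sufficiently large constant, then* $N_I(w)\le C\|w\|_I$ *for all* $w$, *and* $\sup_{x\ge0}|R_u(x)|\le e^{Ck}$ *for all* $u\in\mathcal U_I$.

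**PROOF.** Let $J\ge1$, and let $j_1<\cdots<j_k$ be integers in $[0,Jk]$. We first show that

$$\sup_{x\ge0}|R_u(x)|\le(6J)^{2k}\max_s|R_u(j_s)|. \tag{3.1}$$

Apply Lagrange's formula to the polynomial $WR_u$. We have $\prod_{l\ne s}|j_s-j_l|\ge(s-1)!(k-s)!$, $W(j_s)\le(2Jk)^{k-1}$ and $|x-j_l|\le J(x+k)$. Hence

$$|W(x)R_u(x)|\le\frac{\{4J^2k(x+k)\}^{k-1}}{(k-1)!}\max_s|R_u(j_s)|.$$

Since $W(x)\ge(x+k)^{k-1}(k-1)!/k^{k-1}$ and $k^{k-1}/(k-1)!\le e^k$, (3.1) follows.

The assertions are invariant under a linear change of the vectors $v_j,w$ together with the dual change of $u$. So we take $R_u(0),\ldots,R_u(k-1)$ as the coordinates of $u$, and write $|\cdot|$ for the maximum norm. By (3.1), $|u'v_j|\le6^{2k}a_j|u|$. For $A\ge1$ it follows that

$$E|U_I|\le e^{C_3k},\qquad \mathcal U_I\supset\{|u|\le e^{-C_3k}\}. \tag{3.2}$$

There is $\gamma>0$ with $|\phi(s)|\le(1+s^2)^{-\gamma}$ for all $s$. Near zero this follows from the variance, and near infinity from (1.2). In between it holds because (1.2) excludes lattice laws.

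Fix $J$ so that $I\cap[0,Jk]$ has at least $k+10k/\gamma$ elements. By (3.1), all but $k-1$ of them satisfy $|u'v_j|\ge e^{-C_4k}|u|$. Therefore

$$e^{-\gamma H(u)/2}\le(e^{C_4k}/|u|)^{10k}.$$

On $\mathcal U_I$ this gives $|u|\le e^{(C_4+\gamma A/20)k}$, which together with (3.1) proves the second assertion. Off $\mathcal U_I$ it gives

$$|Ee^{\mathrm iu'U_I}|\le e^{-\gamma H(u)}\le e^{-\gamma Ak^2/2}(e^{C_4k}/|u|)^{10k}. \tag{3.3}$$

For the first assertion, normalize $\|w\|_I=1$. Then $\sum_i|w_i|\le e^{C_3k}$ by (3.2). We make a Littlewood–Paley decomposition along $w$. Let $\chi(s)=\int e^{\mathrm isy}\omega(y)dy$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 off $[-2,2]$. Let $\omega_l$ be the image of $\omega(y)dy$ under $y\mapsto2^{-l}yw$. With $\mu$ denoting the law of $U_I$, put $\mu_0=\mu*\omega_0$ and $\mu_l=\mu*(\omega_l-\omega_{l-1})$ for $l\ge1$.

For $l\ge1$, the Fourier transform of $\mu_l$ vanishes unless $|u'w|>2^{l-1}$. This inequality forces $u\notin\mathcal U_I$ and $|u|\ge2^{l-1}e^{-C_3k}$. By (3.3) and Fourier inversion, $\mu_l$ has a density bounded by

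$$\exp\{(C_5-\gamma A/2)k^2\}\,2^{-9kl},$$

where $C_5$ does not depend on $A$.

For large $A$, the variation of $\mu_l$ on the cube $\{|x|\le4^le^{C_3k}\}$ is thus at most $4^{-l}$. Off the cube it is at most $C4^{-l}$, by Markov's inequality and the bounds on $E|U_I|$ and $w$. So $\mu_l$ has total variation at most $C4^{-l}$, and this is also true for $l=0$.

Since $\mu_l=\mu_l*\omega_{l+1}$, integration by parts in $y$ gives $|\int\partial_wg\,d\mu_l|\le C2^l4^{-l}$ for every test function $g$. The partial sums of $\sum_l\mu_l$ converge weakly to $\mu$, so $N_I(w)\le C$. □

The exponent 3 enters the upper bound through the next lemma.

**LEMMA 3.2.** *Let* $A$ *be as in Lemma* 3.1, $m=\lceil\log k\rceil$ *and* $\tau_0=k^3/m^2$. *Then* $|R_u(z)|\le e^{Cm}$ *for all* $u\in\mathcal U_I$ *and all complex* $|z|\ge\tau_0$.

**PROOF.** Put $M=\max_{|z|\ge\tau_0}\log^+|R_u(z)|$. By the maximum principle, it is attained at a point $z_0$ with $|z_0|=\tau_0$.

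The map $\zeta=\sqrt{-z}$ sends the complement of $[0,\infty)$ onto the right half-plane. There, the function

$$R_u(-\zeta^2)\prod_{l=1}^{k-1}\frac{\zeta-\sqrt l}{\zeta+\sqrt l}$$

is bounded and analytic, and the product has modulus one on the boundary. For $|z|\ge\tau_0/2$, the Poisson inequality gives

$$\log^+|R_u(z)|\le Ck\sqrt{k/\tau_0}+\int_0^\infty\log^+|R_u(x)|\operatorname{Re}\frac{\sqrt{-z}}{\pi\sqrt x\,(x-z)}\,dx.$$

The first term equals $Cm$. Average over the disc $|z-z_0|\le\tau_0/2$, on which $\log^+|R_u|$ is subharmonic. The average of $|x-z|^{-1}$ is at most $C/(x+\tau_0)$. We obtain

$$M\le Cm+\int_0^\infty\log^+|R_u(x)|\,p(x)\,dx,\qquad p(x)\le\frac{C\sqrt{\tau_0}}{\sqrt x\,(x+\tau_0)}, \tag{3.4}$$

where $p$ is a probability density.

Consider the intervals in $[k,k^3]$ between consecutive points of $I$. Let $G$ be the union of those on which $R_u$ is monotone. The derivative $R_u'$ either vanishes identically or has fewer than $2k$ zeros, so $[0,k^3]\setminus G$ has measure at most $Ck$.

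On each interval of $G$, the maximum of $|R_u|$ is attained at an endpoint $j$, where $R_u(j)=u'v_j/a_j$ and $\log(1/a_j)\le Cm$. Hence

$$\int_G(\log^+|R_u(x)|-Cm)_+\,dx\le qH(u)\le Ck^2.$$

The integral in (3.4) now splits into three parts. The set $G$ contributes at most $Cm+Ck^2(k\tau_0)^{-1/2}\le Cm$. By Lemma 3.1, the rest of $[0,k^3]$ contributes at most $Ck\int_0^{Ck}(x\tau_0)^{-1/2}dx\le Cm$. The interval $(k^3,\infty)$ contributes at most $CM(\tau_0/k^3)^{1/2}=CM/m$. Thus $M\le Cm+CM/m$, and the lemma follows. □

The last lemma says that an analytic perturbation which keeps the innovations in their support must be exponentially small.

**LEMMA 3.3.** *Assume* (1.5). *There is* $\eta>0$ *such that the following holds with probability tending to one as* $K\to\infty$, *uniformly in nonrandom* $b_i>0$. *Every function* $D$ *which is analytic and bounded by* 1 *on* $|z|\le9K$, *is real on the real axis, and satisfies*

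$$\epsilon_i+b_iD(i)\in\mathcal E,\qquad |i|\le K, \tag{3.5}$$

*has* $\max_{|z|\le K}|D(z)|\le e^{-\eta K}$.

**PROOF.** Suppose that $|D(z_*)|>e^{-\eta K}$ for some $|z_*|\le K$. We show that the signs and rough sizes of the values $D(i)$ form one of few patterns. Constants do not depend on $\eta\in(0,1/12)$.

Let $z_1,\ldots,z_p$ be the zeros of $D$ within $4K$ of $z_*$, counted with multiplicity. Jensen's formula gives $p\le2\eta K$. We use Landau's lemma (Titchmarsh (1986), Section 3.9, Lemma $\alpha$). It states that if $|D/D(z_*)|<e^M$, with $M>1$, on a disc of radius $r$ around $z_*$, then on the concentric disc of radius $r/4$

$$\frac{D'(z)}{D(z)}=\sum_{|z_l-z_*|\le r/2}\frac1{z-z_l}+O(M/r).$$

Taking $r=8K$, we get

$$\log|D(z)|=\sum_{l=1}^p\log|z-z_l|+h(z),\qquad |\nabla h(z)|\le C\eta\quad(|z-z_*|\le2K).$$

The maximum principle gives $h\le0$. Evaluation at $z_*$ and the gradient bound give $h\ge-CK\log K$ on this disc.

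Move each zero to $\tilde z_l=\operatorname{Re}z_l-\mathrm i(|\operatorname{Im}z_l|+1)$, and put

$$\psi(x)=\sum_l\log|x-\tilde z_l|+h(x),\qquad|x|\le K.$$

The function $\log|x-\tilde z_l|-\log|x-z_l|$ is positive, decreases in $|x-\operatorname{Re}z_l|$, and has integral $\pi$. So its sum over the integers at distance at least 1 from $\operatorname{Re}z_l$ is at most $\pi$. It follows that, outside an exceptional set of at most $(2+\pi)p\le12\eta K$ integers,

$$\psi(i)-1\le\log|D(i)|\le\psi(i). \tag{3.6}$$

We bound the increments of $\psi$ by the standard argument for Kolmogorov's conjugate function inequality. If $p>0$, the function $\Phi(z)=\mathrm i\sum_l(z-\tilde z_l)^{-1}$ has positive real part for $\operatorname{Im}z>-1$. Thus $\operatorname{Re}\sqrt\Phi$ is a positive harmonic function comparable to $|\Phi|^{1/2}$. Harnack's inequality and the Poisson formula give

$$\sum_{i=-K}^{K-1}\max_{[i,i+1]}|\Phi|^{1/2}\le C\int_{-K}^K\operatorname{Re}\sqrt{\Phi(x)}\,dx\le CK|\Phi(\mathrm iK)|^{1/2}\le C\sqrt{pK}.$$

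This is trivial if $p=0$. Since $|\psi'|\le|\Phi|+C\eta$, we have $\sum_i|\psi(i+1)-\psi(i)|^{1/2}\le C\eta^{1/2}K$.

Put $m_i=\lfloor\psi(i)+y\rfloor$. The average of $|m_{i+1}-m_i|$ over $y\in[0,1)$ is $|\psi(i+1)-\psi(i)|$. By Jensen's inequality, for some $y$ and all large $K$,

$$\sum_i|m_{i+1}-m_i|^{1/2}\le C\eta^{1/2}K,\qquad|m_{-K}|\le K^2.$$

The number of integer sequences with these two properties is at most

$$3K^2e^{C\eta^{1/4}K}\Big(\sum_{l=-\infty}^{\infty}e^{-\eta^{-1/4}|l|^{1/2}}\Big)^{2K}.$$

A *pattern* consists of such a sequence, an exceptional set of size at most $12\eta K$, and the signs $\sigma_i$ of $D(i)$ at the other integers. The signs change at most $p\le2\eta K$ times. Hence all patterns belong to a nonrandom list of size at most $CK^2e^{\varepsilon(\eta)K}$, where $\varepsilon(\eta)\to0$ as $\eta\to0$.

If $D$ satisfies (3.5), then by (3.6), for each nonexceptional $i$,

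$$\epsilon_i+s\,\sigma_ib_ie^{m_i-2}\in\mathcal E\qquad\text{for some }s\in[1,e^3].$$

For a fixed pattern, these are at least $K$ independent events. By (1.5), each has probability at most $e^{-c}$, with $c$ independent of $\eta$. Choose $\eta$ with $\varepsilon(\eta)<c$ and sum over the patterns. □

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem*, Oliver & Boyd, Edinburgh.

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes, *J. Appl. Probab.*, **21**, 930–934.

Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory, *Ann. Statist.*, **45**, 2365–2399.

Betken, A. and Wendler, M. (2018). Subsampling for general statistics under long range dependence with application to change point analysis, *Statist. Sinica*, **28**, 1199–1224.

Giraitis, L., Koul, H. L. and Surgailis, D. (1996). Asymptotic normality of regression estimators with long memory errors, *Statist. Probab. Lett.*, **29**, 317–335.

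Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages, *Ann. Statist.*, **24**, 992–1024.

Honda, T. (2000). Nonparametric density estimation for a long-range dependent linear process, *Ann. Inst. Statist. Math.*, **52**, 599–611.

Kaufman, R. (1984). On Bernoulli convolutions, *Contemp. Math.*, **26**, 217–222.

Mosquera, C. A. and Shmerkin, P. S. (2018). Self-similar measures: asymptotic bounds for the dimension and Fourier decay of smooth images, *Ann. Acad. Sci. Fenn. Math.*, **43**, 823–834.

Nordman, D. J. and Lahiri, S. N. (2005). Validity of the sampling window method for long-range dependent linear processes, *Econometric Theory*, **21**, 1087–1111.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-function*, 2nd ed., Oxford University Press, Oxford.

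Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.

Zhang, T., Ho, H.-C., Wendler, M. and Wu, W. B. (2013). Block sampling under strong dependence, *Stochastic Process. Appl.*, **123**, 2323–2339.
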